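# Two Rounds of Expert Review Suffice for FPR Estimation under One-Sided Label Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Undetected fraud in validation data distorts the false positive rate (FPR) of a model, and label cleaning repairs this only if its errors are de-correlated from the model's scores. We determine, up to a logarithmic factor, how many expert labels such a repair requires. The result covers every family of $M$ models and thresholds, and arbitrary feature-dependent noise of known level. One pilot sample and one main sample suffice: they match the estimation accuracy of the best fully sequential procedure up to a factor $1+\gamma$, using $O(\gamma^{-2}\log M)$ times as many labels. The same holds for every convex, downward-closed class of noise profiles. One round can lose a factor $M/\log M$, and no fixed number of rounds improves the logarithmic overhead by more than a factor of order $\log\log M$.

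**Keywords:** label noise, model validation, false positive rate, active testing, Neyman allocation, rounds of adaptivity

## 1 Introduction

We study the validation of fraud models on data in which some fraud is recorded as legitimate. An example has features $x$, a true label $y$ and a recorded label $y^*$, where $y^*=1$ implies $y=1$. A **cleaning method** replaces $y^*$ by a new label $c$, and it is **calibrated** if $p(c=1)=p(y=1)$. For a calibrated method, a model $f$ and a threshold $t$,

$$
\Delta FPR:=p(f>t\mid y=0)-p(f>t\mid c=0)=\frac{\operatorname{Cov}(\mathbf 1\{f>t\},\,c-y)}{p(y=0)}. \tag{1}
$$

Tittelfitz (2023) showed that cleaning with $f$ itself maximizes this bias among calibrated methods of equal total error. That paper asks for methods whose errors are de-correlated from the scores.

No method can guarantee this from the recorded data and the fraud level alone, because they do not determine where the hidden fraud lies. Some examples must go to an expert. We call one such review an **audit**, and a batch of audits chosen before any of its answers is seen a **round**. Two questions arise: how many audits are needed to validate a given family of $M$ models and thresholds, and in how many rounds?

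Our main result (Theorem 4) answers both. Up to a factor $\log M$, the number of audits is the sum of two explicit quantities, the cost of *finding* hidden fraud and the cost of *measuring* it once its location is known. Two rounds attain this number, with no dependence on the size of the feature space.

The table shows the worst-case price of limiting the number of rounds, relative to the best sequential procedure and with a small fixed slack in accuracy.

| Rounds | Always at most | Sometimes at least |
|---|---|---|
| $1$ | $O(M\log M)$ | $\Omega(M/\log M)$ |
| any fixed $r\ge2$ | $O(\log M)$ | $\Omega_r(\log M/\log\log M)$ |

For example, suppose that a fraction $\rho$ of the recorded negatives is fraud. Take any $M$ models whose apparent FPRs are at least $\alpha$. A single calibrated cleaning estimates each true FPR to within $\varepsilon$ times the apparent one after

$$O\Big(\frac{\rho+\varepsilon}{\alpha\varepsilon^2}\log M\Big)$$

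audits (Corollary 5). The small factor $\rho+\varepsilon$ is retained even if all the hidden fraud lies in the region flagged by one unknown model.

## 2 Background

### 2.1 Expert Review for Model Validation

One cleaned validation set usually serves many models, thresholds and customer segments. The $M$ flagged regions can cut the feature space into $2^M$ cells, so most cells will never be audited. The best allocation of audits depends on the fraud rates in these cells, and a pilot sample cannot estimate them. We show that it can still learn a nearly optimal allocation.

### 2.2 Knowledge About the Noise

We allow two kinds of prior knowledge. The first is an exactly known fraud level, as in Tittelfitz (2023). The second is any collection of upper bounds, such as caps on the fraud rate in overlapping segments. This includes having no knowledge at all. In both cases the sequential procedures we compare against have the same knowledge.

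### 2.3 Existing Work

Optimal allocation goes back to Neyman (1934), with a version for several targets in Bethel (1989). Pilot stages for a single mean appear in Stein (1945) and Dagum et al. (2000). Adaptive stratified methods learn a variance for every stratum (Antos et al., 2010; Carpentier and Munos, 2011).

Active testing applies importance sampling to model evaluation (Sawade et al., 2010; Kossen et al., 2021; Marchant and Rubinstein, 2021; Zrnic and Candès, 2024). Its efficiency guarantees are typically asymptotic or rely on a good surrogate model. Hait (2026) studies shared proposals for several targets, and Wang (2026) analyzes a two-phase audit of calibration error. Fogliato et al. (2020) bound error rates under one-sided noise without audits.

For general convex model classes, Chen et al. (2024) and Chen and Rakhlin (2025) analyze fully sequential estimation. Their upper and lower bounds differ by the logarithm of a covering number, and here that logarithm can be of order $M$. Heinrich (2024) showed that adaptivity helps polynomially for vector-valued means on certain mixed-norm balls, using a two-stage algorithm. Our one-round example is of the same type. We know of no earlier result showing that a bounded number of rounds is nearly optimal for *every* family of linear targets.

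We borrow several techniques:

- Deriving a linear estimator from two-point bounds by duality follows Donoho and Liu (1991) and Juditsky and Nemirovski (2009).
- The pilot is processed by multiplicative weights with sampled gains (Grigoriadis and Khachiyan, 1995; Cesa-Bianchi et al., 2007).
- The lower bound for $r$ rounds combines pointers and codes, in the spirit of Aaronson et al. (2016) and Canonne and Gur (2018).

## 3 Theoretical Results and Intuition

We first set up the problem and then state the results that lead to the main theorem. All proofs are in Appendix A.

### 3.1 Preliminaries

Let $X$ be a finite set of feature values, called cells. Put $\mu_x=p(x\mid y^*=0)>0$, which is known. The unknown **noise profile** is $\eta_x=p(y=1\mid x,y^*=0)$. An audit of cell $x$ returns an independent Bernoulli$(\eta_x)$ label.

Inequalities, products, quotients, $|d|$ and $d_\pm$ are taken coordinatewise. We write $\|P\|=\sum_x|P_x|$, and use $0/0=0$ and $t/0=\infty$ for $t>0$. The letter $C$ denotes a universal constant.

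Prior knowledge is a nonempty compact convex set $\Theta\subset[0,1]^X$ containing $\eta$. We call $\Theta$ **admissible** in either of two cases.

- **Solid:** $\theta\in\Theta$ and $0\le\theta'\le\theta$ imply $\theta'\in\Theta$. Here we put $\eta^\circ=0$.
- **Known level:** $\Theta=\Theta_\rho:=\{\theta\in[0,1]^X:\langle\mu,\theta\rangle=\rho\}$ with $0<\rho\le1/2$. Here we put $\eta^\circ\equiv\rho$.

The **metrics** are arbitrary vectors $a_1,\dots,a_M\in\mathbb R^X$, scaled so that an error of $1$ in $\langle a_j,\eta\rangle$ is tolerable.

To relate this to FPR, take $\eta,\hat\eta\in\Theta_\rho$ and flip each recorded negative in cell $x$ with probability $\hat\eta_x$. This cleaning is calibrated. For the flagged set $S=\{f>t\}$, equation (1) becomes

$$
\Delta FPR=\langle\mu\mathbf 1_S,\hat\eta-\eta\rangle/(1-\rho). \tag{2}
$$

We therefore call $a=\mu\mathbf 1_S/\Delta$ an **FPR metric** with tolerance $\Delta$. At a known level, TPR, precision and their differences between models are also affine in $\eta$.

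A procedure may randomize and may choose each audit from all earlier answers. It is **$(\varepsilon,\delta)$-accurate** if, for every $\eta\in\Theta$, its outputs satisfy $\max_j|\hat z_j-\langle a_j,\eta\rangle|\le\varepsilon$ with probability at least $1-\delta$. We write $\operatorname{cost}(\eta)$ for its expected number of audits.

Let $N$ be the infimum of $\sup_\Theta\operatorname{cost}$ over all $(1,1/10)$-accurate procedures. Let $N_r(\varepsilon,\delta)$ be the same infimum over $(\varepsilon,\delta)$-accurate procedures with at most $r$ rounds. Throughout, $0<\gamma\le1$ and $0<\delta\le1/2$.

**The cost of finding.** A **trimming** is a vector $R\ge0$ together with vectors $b_1,\dots,b_M$ such that

$$
|b_j|\le R,\qquad \langle a_j-b_j,d\rangle\le2\quad\text{for all } j \text{ and all } d\in\Theta-\Theta. \tag{3}
$$

The second condition says that the discarded part $a_j-b_j$ can be estimated to within $1$ without any audit. Let $D$ be the minimum of $\|R\|$ over trimmings, and fix a minimizer.

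In the known-level case we also center it. Let $\beta_j$ be a $\mu$-median of $b_j/\mu$, so that $|\beta_j|\le2\|b_j\|\le2D$. Replace $b_j$ by $b_j-\beta_j\mu$ and $R$ by $R+2D\mu$. Then (3) still holds, $\|R\|\le3D$, and each of $\{b_j\le0\}$ and $\{b_j\ge0\}$ has $\mu$-mass at least $1/2$.

**The cost of measuring.** The Neyman cost of the trimmed metrics is

$$
Q(\eta)=\min\Big\{\|P\|:\ P\ge0,\ \sum_x\frac{\eta_x b_{jx}^2}{P_x}\le1\text{ for all }j\Big\},\qquad Q^*=\sup_{\eta\in\Theta}Q(\eta).
$$

The allocation $P$ is chosen with full knowledge of $\eta$. Note that $Q(s\eta)=sQ(\eta)$ for $s>0$.

### 3.2 Main Results

The first lemma says that any difference between two profiles can be reproduced near the base profile $\eta^\circ$. A procedure running at $\eta^\circ$ must therefore be on guard against all such differences at once.

**Lemma 1.** *Let $\Theta$ be admissible and $d\in\Theta-\Theta$. There are $\theta,\theta'\in\Theta$ with $\theta-\theta'=d$ and*
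$$|\theta-\eta^\circ|+|\theta'-\eta^\circ|\le2|d|+\langle\mu,|d|\rangle .$$

Every sequential procedure pays both of the costs defined above.

**Proposition 2.** *For admissible $\Theta$, every $(1,1/10)$-accurate procedure satisfies $D\le8\operatorname{cost}(\eta^\circ)$. Moreover, for every $\eta\in\Theta$,*

$$
Q(\eta)\le\begin{cases}400\,\big(\operatorname{cost}(\eta/2)+D\big)&\text{if }\Theta\text{ is solid},\\[2pt] 3200\,\big(2\operatorname{cost}((\eta+\rho)/2)+3D\big)&\text{if }\Theta=\Theta_\rho.\end{cases}
$$

We now describe the two-round procedure. Suppose $R\ne0$, and put

$$F_j(P,\eta)=\sum_{x:R_x>0}\frac{\eta_xb_{jx}^2}{R_x+P_x},\qquad L=\log\frac{4M}\delta .$$

The procedure uses a rule that assigns an allocation $P(\lambda)\ge0$ to each probability vector $\lambda$ on the metrics.

1. **Pilot round.** Audit $T=\lceil L\|R\|\rceil$ cells drawn independently from $R/\|R\|$. Call the results $(x_i,y_i)$.
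2. **Computation, with no audits.** Start from weights $w_j=1$. For $i=1,\dots,T$, set $P_i=P(w/\|w\|)$, and then multiply each $w_j$ by $1+g_{ji}$, where
$$g_{ji}=y_i\,\frac{b_j^2}{R\,(R+P_i)}(x_i).$$
3. **Main round.** Put $G=R+T^{-1}\sum_iP_i$. Audit $\lceil16\gamma^{-2}L\|G\|\rceil$ cells drawn independently from $G/\|G\|$. Let $m_j$ be the average of $\|G\|\,y\,b_{jx}/G_x$ over these audits.

Step 2 moves the allocation toward metrics whose variance is too large. Each pilot answer gives an unbiased estimate, with range $[0,1]$, of $F_j(P_i,\eta)/\|R\|$, whatever $P_i$ is. The whole adaptive search can thus be replayed on a sample that was collected in advance.

**Proposition 3.** *Suppose that $|b_j|\le R$ for all $j$, and that for the true $\eta$ and every $\lambda$,*

$$
\|P(\lambda)\|\le B,\qquad\sum_j\lambda_jF_j(P(\lambda),\eta)\le1. \tag{4}
$$

*Then the procedure uses at most $17\gamma^{-2}L(\|R\|+B)+2$ audits. With probability at least $1-\delta$, it gives $|m_j-\langle b_j,\eta\rangle|\le\gamma$ for all $j$.*

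The minimax theorem supplies a rule that satisfies (4) on all of $\Theta$ with $B=Q^*$. This gives our main result.

**Theorem 4.** *For every admissible $\Theta$ and every family of $M$ metrics,*

$$
D+Q^*\le CN\qquad\text{and}\qquad N_2(1+\gamma,\delta)\le C\gamma^{-2}(D+Q^*+1)\log\frac{2M}\delta .
$$

*In particular,*

$$
N_2(1+\gamma,\delta)\le C\gamma^{-2}(N+1)\log\frac{2M}{\delta}.
$$

To obtain cleaned labels, choose $\hat\eta\in\Theta$ minimizing $\max_j|\langle a_j,\hat\eta\rangle-\hat z_j|$. This at most doubles the error.

For FPR metrics there is also an allocation rule in closed form.

**Corollary 5.** *Let $\Theta=\Theta_\rho$, let $S_1,\dots,S_M$ be any flagged sets, and let $\Delta_j\in(0,1]$. A two-round procedure with at most*

$$
C\max_j\Big(\frac1{\Delta_j}+\frac{\rho\,\mu(S_j)}{\Delta_j^2}\Big)\log\frac{2M}\delta
$$

*audits returns a calibrated cleaning method such that, with probability at least $1-\delta$, $|\Delta FPR_j|\le\Delta_j/(1-\rho)$ for all $j$.*

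*Conversely, suppose $\rho\le\mu(S_j)\le1/2$ and $\Delta_j\le\rho/12$. Any sequential procedure giving this guarantee for model $j$ alone, with $\delta=1/10$, has worst-case cost at least $\rho\mu(S_j)/(72\Delta_j^2)$.*

In that range, apart from the logarithm and the search term $1/\Delta_j$, validating all the models costs no more than validating the hardest one.

For solid classes, two rounds also adapt to easy profiles. Fix any $K\ge1$ segments $U\subset X$, for instance bins of account age or of ensemble votes. Define

$$
\Theta(\eta)=\{\theta\in\Theta:\ \langle|a_j|\mathbf 1_U,\theta\rangle\le\langle|a_j|\mathbf 1_U,\eta\rangle+1\text{ for all }j,U\}.
$$

For FPR metrics, these are the profiles that hide no more fraud than $\eta$, up to one tolerance, in each segment of each flagged set.

**Theorem 6.** *Let $\Theta$ be solid. There is a single $(1+\gamma,\delta)$-accurate two-round procedure with the following property. For every $\eta\in\Theta$ and every $(1,1/10)$-accurate sequential procedure $\mathcal B$, with probability at least $1-\delta$ it uses at most*

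$$
C\gamma^{-2}\Big(1+\sup_{\theta\in\Theta(\eta)}\operatorname{cost}_{\mathcal B}(\theta)\Big)\log\frac{2MK}\delta
$$

*audits at $\eta$.*

## 4 Hard Cases

The next theorem shows that the second round is needed, and that further rounds can remove little of the worst-case overhead. Both lower bounds use only a known fraud level and FPR metrics.

**Theorem 7.**

*(a) For admissible $\Theta$, we always have $N_1(1+\gamma,\delta)\le C\gamma^{-2}M(N+1)\log(2M/\delta)$. For every $M\ge20$ there is an instance with*
$$N_1(2,1/10)\ge\frac{M}{C\log M}\,(N+1).$$

*(b) For every $r\ge2$ there are $\gamma_r,\kappa_r>0$ and instances with arbitrarily large $M$ such that*
$$N_r(1+\gamma_r,1/10)\ge\kappa_r\frac{\log M}{\log\log M}\,(N+1).$$

Convexity of $\Theta$ alone would not suffice for Theorem 4. A monotone profile turns the problem into noisy binary search (Karp and Kleinberg, 2007).

**Proposition 8.** *Let $X=\{1,\dots,M\}$, let $\Theta$ consist of the nondecreasing profiles, and let $\langle a_j,\eta\rangle=4\eta_j$. Then $N=O(\log M\log\log M)$, while $N_r(3/2,1/10)\ge((0.8M)^{1/r}-1)/10$.*

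## 5 Conclusion and Summary

Two rounds of expert review de-correlate cleaning errors from the scores of any given family of models, at nearly the cost of the best sequential review. The pilot does not have to learn the noise profile. It only has to learn how to weight the metrics.

The upper bounds also apply to a fixed validation set, by taking one cell per example and $\eta\in\{0,1\}^X$. The lower bounds concern procedures that are accurate on all of $\Theta$, so they do not account for the savings available when a finite set can be audited almost completely. The constants have not been optimized, and the factor $\log\log M$ between Theorems 4 and 7(b) remains open.

## Appendix A. Proofs

We use the minimax theorem for continuous convex–concave functions on compact convex sets. We write $\operatorname{kl}$ for the Bernoulli relative entropy, and recall that $\operatorname{kl}(u,w)\le(u-w)^2/(w(1-w))$ for $0<w<1$. For a given procedure, $q_x(u)$ denotes the expected number of audits of $x$ under profile $u$. Thus $\|q(u)\|=\operatorname{cost}(u)$, which we may assume finite.

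**Lemma 9.** *Consider a $(1,1/10)$-accurate procedure and profiles $u,w,\theta,\theta'\in\Theta$.*

*(i) If $\langle a_j,\theta-\theta'\rangle>2$ for some $j$, then $\langle q(u),|\theta-u|+|\theta'-u|\rangle\ge4/5$.*

*(ii) If $|\langle a_j,w-u\rangle|>2$ for some $j$, then $\sum_xq_x(u)\operatorname{kl}(u_x,w_x)\ge1$.*

**Proof.** (i) Run the procedure under $u$ and under $\theta$ with the same coins, generating the $k$th answer in both runs from the same uniform variable. The runs agree unless one of these variables falls between $u_x$ and $\theta_x$, where $x$ is the cell audited at that step under $u$. This has probability at most $\langle q(u),|\theta-u|\rangle$. The same holds for $\theta'$. The event $\hat z_j>\langle a_j,\theta+\theta'\rangle/2$ has probability at least $0.9$ under $\theta$ and at most $0.1$ under $\theta'$, and the claim follows.

(ii) The change-of-measure inequality (Kaufmann et al., 2016, Lemma 1) states that the sum is at least $\operatorname{kl}(\Pr_u(E),\Pr_w(E))$ for every event $E$ determined by the run. Take $E=\{|\hat z_j-\langle a_j,u\rangle|\le1\}$. This gives the lower bound $\operatorname{kl}(0.9,0.1)>1$. ∎

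**Proof of Lemma 1.** If $\Theta$ is solid, take $\theta=d_+$ and $\theta'=d_-$.

If $\Theta=\Theta_\rho$, put $s=\langle\mu,d_+\rangle=\langle\mu,d_-\rangle\le\rho$. Let $k=(\rho-s)/(1-2s)$, or $k=0$ if $s=1/2$. Then $0\le k\le\rho$ and $\rho-k\le s$. Set

$$\theta=d_++k(1-|d|),\qquad\theta'=d_-+k(1-|d|).$$

Both lie in $[0,1]^X$ and have $\mu$-mean $s+k(1-2s)=\rho$. Since $|k(1-|d|)-\rho|\le s+|d|/2$, we obtain $|\theta-\rho|+|\theta'-\rho|\le2|d|+2s$. Finally, $2s=\langle\mu,|d|\rangle$. ∎

**Proof of Proposition 2.**

*The bound on $D$.* Let $q=q(\eta^\circ)$ and $R'=\frac52(2q+\|q\|\mu)$. Suppose $d\in\Theta-\Theta$ has $\langle a_j,d\rangle>2$. For $2/\langle a_j,d\rangle<s\le1$, the vector $sd$ also lies in $\Theta-\Theta$. Lemmas 1 and 9(i), applied to $sd$, give $s\langle R',|d|\rangle\ge2$. Letting $s$ decrease to its lower limit shows that $\langle R',|d|\rangle\ge\langle a_j,d\rangle$.

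By the minimax theorem,

$$
\min_{|b|\le R'}\ \max_{d\in\Theta-\Theta}\langle a_j-b,d\rangle=\max_{d\in\Theta-\Theta}\big(\langle a_j,d\rangle-\langle R',|d|\rangle\big)\le2 .
$$

So $R'$ belongs to a trimming, and $D\le\|R'\|=7.5\operatorname{cost}(\eta^\circ)$.

For the bounds on $Q$, fix $\eta$ and $j$, and write $b=b_j$. By (3), any $u,w\in\Theta$ with $\langle b,w-u\rangle\ge5$ satisfy $\langle a_j,w-u\rangle\ge3$, so Lemma 9(ii) applies to them.

*The solid case.* Put $u=\eta/2$, $q=q(u)$, $P=q+R$ and $\sigma=\sum_x\eta_xb_x^2/P_x$. Suppose $\sigma>400$, and define

$$h=\frac5\sigma\,\frac{\eta b}P,\qquad w=u+h.$$

As $|b|\le P$, we have $\eta/4\le w\le3\eta/4$, so $w\in\Theta$. Also $\langle b,h\rangle=5$. However,

$$\sum_xq_x\operatorname{kl}(u_x,w_x)\le16\sum_x\frac{P_xh_x^2}{\eta_x}=\frac{400}\sigma<1,$$

which contradicts Lemma 9(ii). Hence $\sigma\le400$ for every $j$, and $400P$ is feasible in the definition of $Q(\eta)$.

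*The known-level case.* Put $u=(\eta+\rho)/2$, $q=q(u)$, $P=q+\|q\|\mu+R$ and $\sigma=\sum_{b_x>0}\eta_xb_x^2/P_x$. Suppose $\sigma>1600$, and define

$$
h=\frac5\sigma\,\frac{\eta b_+}P,\qquad s=\frac{\langle\mu,h\rangle}{\mu(b\le0)},\qquad w=u+h-s\mathbf 1\{b\le0\}.
$$

Then $0\le h\le\eta/8$. By the centering, $s\le2\langle\mu,h\rangle\le\rho/4$. On $\{b>0\}$ we have $\eta/2\le w\le7/8$, and on $\{b\le0\}$ we have $\rho/4\le w\le3/4$. Thus $w\in\Theta_\rho$, and $\langle b,w-u\rangle\ge\langle b,h\rangle=5$.

By Cauchy–Schwarz, $\langle\mu,h\rangle^2\le\rho\sum_x\mu_xh_x^2/\eta_x$. Therefore

$$
\sum_xq_x\operatorname{kl}(u_x,w_x)\le16\sum_x\frac{q_xh_x^2}{\eta_x}+\frac{16\|q\|s^2}\rho\le64\sum_x\frac{P_xh_x^2}{\eta_x}=\frac{1600}\sigma<1,
$$

again a contradiction. The same argument for $-a_j$ and $-b$ bounds the sum over $\{b<0\}$. So $3200P$ is feasible, and $\|P\|\le2\operatorname{cost}(u)+3D$. ∎

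**Proof of Proposition 3.** The count of audits follows from $\|G\|\le\|R\|+B$. Write $\ell=T/\|R\|\ge L$ and $F_{ji}=F_j(P_i,\eta)$. The allocation $P_i$ depends only on the first $i-1$ pilot results. Conditionally on these, $g_{ji}\in[0,1]$ has mean $F_{ji}/\|R\|$.

By (4), each step multiplies the total weight by at most $1+1/\|R\|$ in conditional expectation. The final weights therefore satisfy $\mathbb E\|w\|\le Me^\ell$. By Markov's inequality, except with probability $\delta/4$,

$$\log\|w\|\le\ell+L. \tag{5}$$

On $[0,1]$ we have $1/(1+g)\le1-g/2$. The conditional mean of $1/(1+g_{ji})$ is thus at most $\exp(-F_{ji}/(2\|R\|))$, and so

$$\mathbb E\Big[w_j^{-1}\exp\Big(\sum_i\frac{F_{ji}}{2\|R\|}\Big)\Big]\le1.$$

By Markov's inequality and a union bound, except with probability $\delta/4$,

$$\sum_i\frac{F_{ji}}{2\|R\|}\le\log w_j+L\quad\text{for all }j. \tag{6}$$

Together, (5) and (6) give $T^{-1}\sum_iF_{ji}\le2(\ell+2L)/\ell\le6$. Since $F_j$ is convex in $P$, we conclude that $F_j(G-R,\eta)\le6$ for all $j$.

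Condition on such a pilot. The main-round terms for metric $j$ are independent and have mean $\langle b_j,\eta\rangle$. Their absolute value is at most $\|G\|$, and their second moment is $\|G\|F_j(G-R,\eta)\le6\|G\|$. Bernstein's inequality gives

$$
\Pr\big(|m_j-\langle b_j,\eta\rangle|>\gamma\big)\le2\exp\Big(-\frac{16L}{12+4\gamma/3}\Big)\le\frac{\delta}{2M}.
$$

The total failure probability is at most $\delta$. ∎

**Proof of Theorem 4.** The first inequality follows from Proposition 2.

For the second, let $o_j$ be the midpoint of the range of $\langle a_j-b_j,\cdot\rangle$ on $\Theta$. By (3), $|o_j-\langle a_j-b_j,\eta\rangle|\le1$. If $D=0$, then $b_j=0$, and we output $o_j$ without auditing.

Otherwise fix $\lambda$. The function $\sum_j\lambda_jF_j(P,\theta)$ is continuous, convex in $P$ and linear in $\theta$. By the minimax theorem and the definition of $Q^*$,

$$
\min_{P\ge0,\ \|P\|\le Q^*}\ \max_{\theta\in\Theta}\sum_j\lambda_jF_j(P,\theta)=\max_{\theta\in\Theta}\ \min_{P\ge0,\ \|P\|\le Q^*}\sum_j\lambda_jF_j(P,\theta)\le1. \tag{7}
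$$

Let $P(\lambda)$ attain the minimum on the left. Apply Proposition 3 with $B=Q^*$ and $\|R\|\le3D$, and output $\hat z_j=m_j+o_j$. ∎

**Proof of Corollary 5.** Take

$$b_j=a_j=\frac{\mu\mathbf 1_{S_j}}{\Delta_j},\qquad R=\frac{\mu}{\min_j\Delta_j},\qquad P(\lambda)=\rho\sum_j\lambda_j\frac{\mu\mathbf 1_{S_j}}{\Delta_j^2}.$$

Then $\sum_j\lambda_jb_j^2=\mu P(\lambda)/\rho$, so $\sum_j\lambda_jF_j(P(\lambda),\eta)\le\langle\mu,\eta\rangle/\rho=1$. Hence (4) holds with $B=\max_j\rho\mu(S_j)/\Delta_j^2$.

Apply Proposition 3 with $\gamma=1/2$, and choose $\hat\eta\in\Theta_\rho$ minimizing $\max_j|\langle a_j,\hat\eta\rangle-m_j|$. With probability at least $1-\delta$, we have $|\langle a_j,\hat\eta-\eta\rangle|\le1$ for all $j$. Now use (2).

For the converse, write $S=S_j$, $\Delta=\Delta_j$ and $\alpha=\mu(S)$. Let $u$ equal $\rho/(2\alpha)$ on $S$ and $\rho/(2(1-\alpha))$ elsewhere. Obtain $w$ by adding $3\Delta/\alpha$ on $S$ and subtracting $3\Delta/(1-\alpha)$ elsewhere.

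Both profiles lie in $\Theta_\rho$, and $\langle a_j,w-u\rangle=3$. Since $w(1-w)\ge u/4$, every cell has $\operatorname{kl}(u_x,w_x)\le72\Delta^2/(\alpha\rho)$. Lemma 9(ii) gives the claim. ∎

**Proof of Theorem 6.** We may assume $D>0$. For $\theta\in\Theta$, the restrictions of $\theta$ to $\{a_j>b_j\}$ and to $\{a_j<b_j\}$ both lie in $\Theta$. Applying (3) to their difference gives

$$\langle|a_j-b_j|,\theta\rangle\le2. \tag{8}$$

Put $L'=\log(4MK/\delta)$. Add to the pilot round a separate sample of $T'=\lceil L'D\rceil$ audits drawn from $R/D$, and let $\ell'=T'/D\ge L'$.

For each pair $(j,U)$, let $s_{jU}=\langle|b_j|\mathbf 1_U,\eta\rangle$, and let $Z_{jU}$ be the sum of $y|b_{jx}|\mathbf 1_U(x)/R_x$ over this sample. It is a sum of independent $[0,1]$ variables with total mean $\ell's_{jU}$. Hence $\mathbb Ee^{-Z_{jU}}\le e^{-\ell's_{jU}/2}$ and $\mathbb Ee^{Z_{jU}}\le e^{2\ell's_{jU}}$. By Markov's inequality, with probability at least $1-\delta/2$, all pairs satisfy

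$$s_{jU}\le\hat s_{jU}:=2Z_{jU}/\ell'+2\le4s_{jU}+4. \tag{9}$$

Define the compact convex set

$$\Theta'=\{\theta\in\Theta:\langle|b_j|\mathbf 1_U,\theta\rangle\le\hat s_{jU}\text{ for all }j,U\}.$$

Construct $P(\lambda)$ as in (7), with $\Theta'$ in place of $\Theta$ and $B=\sup_{\Theta'}Q$ in place of $Q^*$. Run the procedure of Theorem 4 with this rule and failure probability $\delta/2$. Its pilot design does not depend on $\Theta'$, so there are still two rounds. On the event (9) we have $\eta\in\Theta'$, which proves accuracy.

On the same event, (8) shows that every $\theta\in\Theta'$ satisfies

$$\langle|a_j|\mathbf 1_U,\theta\rangle\le4s_{jU}+6\le4\langle|a_j|\mathbf 1_U,\eta\rangle+14.$$

Thus $\theta/14\in\Theta(\eta)$, and $B\le14\sup_{\Theta(\eta)}Q$. The set $\Theta(\eta)$ contains $0$ and is closed under halving. Proposition 2, applied to $\mathcal B$, therefore bounds both $D$ and $B$ by $C\sup_{\Theta(\eta)}\operatorname{cost}_{\mathcal B}$. ∎

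**Proof of Theorem 7(a).** For the upper bound, omit the pilot and use $G=R+\sum_jP(e_j)$, where $e_j$ is the point mass at $j$. By (7), $F_j(G-R,\eta)\le1$ for all $j$ and $\eta$. The analysis of the main round then applies.

For the lower bound, take $M$ cells of equal mass, with $\rho=1/M$, $S_j=\{j\}$ and $\Delta_j=M^{-2}$. Then $\langle a_j,\eta\rangle=M\eta_j$, and Corollary 5 gives $N\le CM^2\log M$.

For a one-round procedure, $q$ does not depend on the profile. Choose two cells whose entries of $q$ sum to at most $2\|q\|/M$. On these cells let $u=(\frac12,\frac12)$ and $w=(\frac12+\frac5M,\frac12-\frac5M)$, and let both profiles vanish elsewhere. Each of the two cells has $\operatorname{kl}(u_x,w_x)\le134/M^2$. Lemma 9(ii), applied to the metrics $a_j/2$, gives $\|q\|\ge M^3/268$. ∎

**Proof of Theorem 7(b).**

*The instance.* Put $h=r+1$, $\tau=1/(400(h+1))$ and $\gamma_r=\tau/2$. For large $n$, let $J=\lfloor n/(8h\log n)\rfloor$. Index the models by $v=(v_1,\dots,v_J)$, where each $v_i\in[n]^h$ is a string of $h$ letters. Then $M=n^{hJ}$ and $n/16\le\log M\le n/8$.

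By Hoeffding's inequality, a Hamming ball of radius $n/4$ holds at most an $e^{-n/8}$ fraction of $\{0,1\}^n$. We can therefore greedily choose codewords $E(v)\in\{0,1\}^n$ at pairwise distance at least $n/4$.

The cells form $J$ trees. Tree $i$ has two kinds of cells.

- *Pointer cells* $(i,p)$, for $p\in[n]^l$ and $1\le l\le h$. Such a cell has level $l$ and mass $\omega$.
- *Code cells* $(i,p,k,e)$, for $p\in[n]^h$, $k\in[n]$ and $e\in\{0,1\}$. Such a cell has level $h+1$ and mass $\omega/n$.

Here $\omega$ normalizes $\mu$. The set $S_v$ consists of the cells $(i,p)$ with $p$ a prefix of $v_i$, together with the cells $(i,v_i,k,E(v)_k)$. Each $S_v$ has mass $\rho:=J(h+1)\omega\le1/2$, and we take $\Theta=\Theta_\rho$. The task is to estimate every

$$z_v=\langle\mu\mathbf 1_{S_v},\eta\rangle/\rho\in[0,1]$$

to within $\varepsilon=(1-\tau)/2$.

*A sequential procedure.* Pick a tree $i$ uniformly and start from the empty string. Repeat $h$ times: audit all $n$ one-letter extensions, and move to one that answers $1$, or to any extension if none does. At the final string $p$, audit the cells $(i,p,k,1)$ for $k\in[n]$. Let $E(\hat v)$ be a codeword nearest to the answers.

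Next, audit $30$ cells drawn from $\mu$ conditioned on $S_{\hat v}$. Report $1-\varepsilon$ for $\hat v$ if more than half of them answer $1$, and $\varepsilon$ otherwise. Report $\varepsilon$ for every other model.

The report $\varepsilon$ is accurate when $z_v\le1-\tau$, and the report $1-\varepsilon$ is accurate when $z_v\ge\tau$. Except with probability $2e^{-30/8}<0.05$, the last sample estimates $z_{\hat v}$ to within $1/4$, so the report for $\hat v$ is accurate.

Now suppose that some $v$ has $z_v>1-\tau$. Then $\langle\mu,|\eta-\mathbf 1_{S_v}|\rangle<2\tau\rho$. Draw one answer in advance for each cell of the chosen tree, and compare these answers with $\mathbf 1_{S_v}$. The expected number of disagreements is at most $2\tau(h+1)$ on pointer cells and at most $2\tau(h+1)n$ on code cells.

So, except with probability $18\tau(h+1)=0.045$, no pointer cell disagrees and fewer than $n/8$ code cells disagree. In that case $\hat v=v$. In particular there is at most one such $v$, and all reports are accurate with probability at least $0.9$. Hence $N\le(h+1)n+30$.

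*The lower bound for $r$ rounds.* Put $s=\tau/40$ and $m=\lfloor s^2nJ/2\rfloor$, with $n\ge2/s^2$. Suppose a $(1+\gamma_r,1/10)$-accurate $r$-round procedure has worst-case cost at most $m/10$. Stop it, with arbitrary output, before it would exceed $m$ audits. It still succeeds with probability at least $0.8$.

Draw $v$ uniformly and set $\eta=\mathbf 1_{S_v}$. Fix the procedure's coins so that it succeeds for at least a fraction $0.8$ of the $v$. Let $v'$ be the model with the largest report. On success,

$$z_{v'}\ge1-2(1+\gamma_r)\varepsilon\ge\tau/2.$$

The sets $S_v$ and $S_{v'}$ meet only in trees where $v_i$ and $v'_i$ have the same first letter, and each tree carries a fraction $1/J$ of $S_v$. So on success there are at least $\tau J/2$ such trees. Append $J$ final audits, one at the level-one cell of $S_{v'}$ in each tree. Success then implies that at least $\tau J/2$ trees answer $1$ at some point.

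Consider the *censored run*, in which every cell of level greater than $t$ answers $0$ in round $t$, for $t=1,\dots,r$. The final audits are answered truthfully. The cells audited in round $t$ of this run depend only on the first $t-1$ letters of each $v_i$. A cell of level greater than $t$ belongs to $S_v$ only if it matches letters $t$ and $t+1$ of its tree's string. This has conditional probability at most $n^{-2}$. The true and censored runs therefore coincide except with probability $m/n^2\le0.1$.

In the censored run, code cells always answer $0$. Fix $i$ and condition on all strings other than $v_i$. Until tree $i$ first answers $1$, the cells audited in it follow a fixed sequence, and each cell of that sequence lies in $S_v$ with probability at most $1/n$. Hence the probability that tree $i$ answers $1$ within its first $sn$ audits is at most $s$.

At most $(m+J)/(sn)\le sJ$ trees receive more than $sn$ audits. The expected number of trees that answer $1$ is therefore at most $2sJ$. By Markov's inequality, this number reaches $\tau J/2=20sJ$ with probability at most $0.1$. The success probability is thus at most $0.2$, a contradiction.

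We conclude that $N_r(1+\gamma_r,1/10)\ge m/10$. For fixed $r$, the ratio of this to $N+1$ is at least a constant times $J=\log M/(h\log n)$. For large $n$ we have $\log n\le2\log\log M$, which completes the proof. ∎

**Proof of Proposition 8.** Estimate $\eta$ to within $1/24$ at the cells $1$ and $M$. Recursively bisect any interval that has interior cells and whose endpoint estimates differ by more than $1/6$, estimating each midpoint to the same accuracy.

While all estimates are accurate, $\eta$ rises by more than $1/12$ across each bisected interval. So at most $12$ intervals are bisected at each depth, and we may cap the number of visited cells at $O(\log M)$. Then $O(\log\log M)$ audits per cell make all estimates accurate with probability $0.9$. In each final interval, the left endpoint's estimate is within $1/4$ of every interior value. This proves the bound on $N$.

For the lower bound, truncate an $r$-round procedure at $m$ audits, where $m$ is ten times its worst-case cost. It identifies each of the $M+1$ nondecreasing $0/1$ profiles with probability at least $0.8$. With its coins fixed, it has at most $(m+1)^r$ transcripts on these profiles. Hence $(m+1)^r\ge0.8M$. ∎

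**Remark (other outcomes).** The solid case of Theorem 4 also holds when an audit returns a value in any finite set containing $0$, such as a dollar loss. Index $\eta$, $a_j$ and $b_j$ by pairs $(x,y)$ with $y\ne0$, and keep allocations as functions of $x$. Replace $y\,b_{jx}$ by $b_j(x,y)$ and $y\,b_{jx}^2$ by $b_j(x,y)^2$, with $b_j(x,0)=0$. Lemma 9(i) then uses a maximal coupling, and $R'=\frac52q$ suffices in Proposition 2. The only new estimate is that the relative entropy at a cell is at most

$$\sum_{y\ne0}\frac{h_y^2}{w_y}+4\Big(\sum_{y\ne0}h_y\Big)^2\le8\sum_{y\ne0}\frac{h_y^2}{\eta_y}.$$

This covers classes defined by upper bounds on absolute moments.
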